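\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{dfn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Nt}{\mathbb N}
\newcommand{\ep}{\varepsilon}
\newcommand{\dl}{\delta}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\dist}{\operatorname{dist}}

\title{\bf Prescribing the convergence rate of Tsallis regularized
optimal transport as a function of the order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the rate at which Tsallis regularized optimal transport approaches
the Monge--Kantorovich value depends on the order $q>1$ when the marginals and
the cost are fixed. Writing the exponent of the rate as $1/((q-1)b(q)+1)$, we ask
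which functions $b$ occur. For Lipschitz costs and uniform marginals on
$[0,1]^d$, we prove that $b$ takes values in $[0,d]$ and obeys two monotonicity
laws. Conversely, every such function with $b(1+)+b(\infty)/d\ge1$ is attained,
for all $q$ at once, by a single Lipschitz cost. A third inequality shows that
this condition on the end values is sharp whenever they are distinct. Finally,
for bounded Lipschitz costs and a marginal with quantization exponent
$\beta\ge1$, we determine the worst-case exponent for $q>2$. This identifies the
orders to which the exponent of Suguro and Yachimura extends for such costs.
\end{abstract}

\section{Introduction}

Adding a convex penalty to the optimal transport problem makes it easier to
solve, at the price of an error in the optimal value. The standard penalty is the
Kullback--Leibler (KL) divergence \cite{Cu}. The Tsallis relative entropies form
a one-parameter family of alternatives \cite{MNPN}, and it is natural to ask how
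the error changes along this family.

Let $(X_1,\mu_1)$ and $(X_2,\mu_2)$ be Polish spaces with Borel probability
measures, let $\Pi(\mu_1,\mu_2)$ be the set of their couplings, and put
$P=\mu_1\otimes\mu_2$. Throughout, the cost $c\colon X_1\times X_2\to[0,\infty)$
is bounded and continuous. For $q>1$ and $\ep>0$, set
\[
 \OT=\inf_{\pi\in\Pi(\mu_1,\mu_2)}\int c\,d\pi,\qquad
 \OT_{q,\ep}=\inf_{\pi\in\Pi(\mu_1,\mu_2)}
 \Big\{\int c\,d\pi+\ep D_q(\pi,P)\Big\}.
\]
Here $D_q(\pi,P)=\frac1{q-1}\int(\rho^q-\rho)\,dP$ if $\pi=\rho P$, and
$D_q(\pi,P)=\infty$ if $\pi$ has no density. We write $\OT_\ep$ for the value
with the KL divergence in place of $D_q$, and abbreviate
\[
 \Delta_q(\ep)=\OT_{q,\ep}-\OT,\qquad u_q=\frac1{q-1}.
\]

For the KL divergence, bounds of order $\ep\log(1/\ep)$ were obtained by
Carlier--Pegon--Tamanini \cite{CPT} through the block approximation of
\cite{CDPS}. Eckstein--Nutz \cite{EN} treated general divergences through
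quantization. A measure $\mu$ satisfies $\mathrm{quant}_p(C,\beta)$ if, for every
$n$, it lies within $p$-Wasserstein distance $Cn^{-1/\beta}$ of a probability
measure on at most $n$ points. Building on \cite{EN}, Suguro--Yachimura
\cite[Theorem 1.5]{SY} proved that
\begin{equation}\label{eq:SY}
 \Delta_q(\ep)=O\big(\ep^{\frac1{(q-1)\beta+1}}\big),\qquad 1<q\le2,
\end{equation}
when $\mu_2$ satisfies $\mathrm{quant}_p(C,\beta)$ with $\beta\ge1$, both
marginals have finite $p$-th moments, and the cost is of Lipschitz type. They
showed that the $\ell^1$ distance with uniform marginals on $[0,1]^d$ attains
\eqref{eq:SY} with $\beta=d$. Comparing these rates, they concluded that KL is
the fastest member of the family.

Later work has concentrated on a fixed order. For the quadratic cost and regular
data, $\Delta_q(\ep)$ is asymptotic to an explicit multiple of
$\ep^{2/((q-1)d+2)}$. This is due to Garriz-Molina--Gonz\'alez-Sanz--Mordant
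\cite{GGM} for $q=2$ and to Cardoso-Perell\'o--Gonz\'alez-Sanz--Nutz \cite{CGN}
for all $q>1$. It is also shown in \cite[Remark 2.3]{CGN} that this rate can fail
for $q>2$ when the densities are not bounded below. The bound \eqref{eq:SY} is
known for $q>2$ under stronger notions of quantization
\cite[Theorem 3.3]{EN}, \cite{GNS}. The passage from Tsallis to KL regularization
is studied in \cite{SY2}.

In the sharp results just quoted, one number ($d$ or $d/2$) plays the role of
$\beta$ for every $q$. Our purpose is to compare the orders on an arbitrary fixed
problem. We therefore give a name to the best $\beta$ in \eqref{eq:SY}.

\begin{dfn}[Effective dimension]
The effective dimension of $(\mu_1,\mu_2,c)$ at the order $q>1$ is
\[
 b(q)=\inf\Big\{\beta\ge0:\
 \Delta_q(\ep)=O\big(\ep^{\frac1{(q-1)\beta+1}}\big)\text{ as }\ep\to0\Big\}
 \in[0,\infty].
\]
\end{dfn}

\begin{dfn}[Admissible function]
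Let $d>0$. A function $b\colon(1,\infty)\to[0,d]$ is $d$-admissible if
\begin{description}
\item[(M1)] $b$ is nondecreasing;
\item[(M2)] the function
$\displaystyle m_b(q)=\frac{d-b(q)}{d+u_q}=1-\frac{(q-1)b(q)+1}{(q-1)d+1}$
is nondecreasing.
\end{description}
We denote its limits at the ends of $(1,\infty)$ by $b(1+)$ and $b(\infty)$.
\end{dfn}

Condition (M2) says that the ratio of the true exponent to the exponent
$1/((q-1)d+1)$ can only grow with $q$. An admissible function is continuous,
because (M1) excludes downward jumps and (M2) excludes upward jumps.

Some of our results assume that, for a constant $\Lambda$ and all $x,y,y'$,
\begin{equation}\label{eq:Lip}
 |c(x,y)-c(x,y')|\le\Lambda\min\{1,\dist(y,y')\}.
\end{equation}
Every bounded Lipschitz cost has this property. The first theorem bounds the
error at a higher order by the error at a lower one.

\begin{thm}[Comparison of orders]\label{thm:compare}
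Assume \eqref{eq:Lip}, and assume that there are $\kappa,d>0$ with
$\mu_2(B(y,h))\ge\kappa h^d$ for all $y\in X_2$ and $0<h\le1$. Then for $1<q<r$
there is $K=K(q,r,\kappa,\Lambda)$ such that
\begin{equation}\label{eq:compare}
 \Delta_r\big(h^{(r-1)d+1}\big)
 \le K\Big(\Delta_q\big(h^{(q-1)d+1}\big)+h^{(q-1)d+1}\Big),\qquad 0<h\le1.
\end{equation}
Moreover, the effective dimension is $d$-admissible. In particular, if $b(q)=d$
for one $q>1$, then $b(q)=d$ for all $q>1$.
\end{thm}

Our main result is a converse. It uses the same marginals as the sharpness
example of \cite{SY}.

\begin{thm}[Prescribed rates]\label{thm:realize}
Let $d\in\Nt$ and let $\mu_1=\mu_2$ be the uniform distribution on
$X_1=X_2=[0,1]^d$. Let $b$ be a $d$-admissible function such that
\begin{equation}\label{eq:ends}
 b(1+)+\frac{b(\infty)}d\ge1.
\end{equation}
Then there is a Lipschitz cost $c$ for which
\begin{equation}\label{eq:limit}
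 \lim_{\ep\to0}\frac{\log\Delta_q(\ep)}{\log\ep}=\frac1{(q-1)b(q)+1}
 \qquad\text{for every }q>1,
\end{equation}
while $\OT_\ep-\OT=O(\ep)$.
\end{thm}

\begin{rem}
Condition \eqref{eq:ends} holds if $b\ge d/(d+1)$. Hence a function bounded below
by $d/(d+1)$ is the effective dimension of a Lipschitz cost with uniform
marginals on $[0,1]^d$ if and only if it is $d$-admissible. The choice
$b\equiv d$ shows that the advantage of KL can be maximal: its error is $O(\ep)$,
while every $q>1$ has the worst possible exponent.
\end{rem}

\begin{rem}
Take $d=1$ and $b(q)=\max\{\frac12,\min\{\frac35,\frac{2-u_q}3\}\}$. We obtain a
Lipschitz cost on the unit square whose exponent is
\[
 \frac2{q+1}\ \ (1<q\le3),\qquad \frac3{2q}\ \ (3\le q\le6),\qquad
 \frac5{3q+2}\ \ (q\ge6).
\]
Here $(q-1)b(q)$ has slopes $\frac12,\frac23,\frac35$, so it is neither convex
nor concave. This distinguishes it from the $L^q$-spectra of multifractal
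analysis, which are convex or concave, depending on the sign convention, by
H\"older's inequality.
\end{rem}

A weak form of convexity does survive, and it accounts for \eqref{eq:ends}.

\begin{thm}[Three-order inequality]\label{thm:three}
Let the marginals be arbitrary and let $c$ be bounded and continuous. Let
$1<q_0<q_1<q_2$, and write $b_i=b(q_i)$ and $u_i=1/(q_i-1)$. If $b_2<\infty$,
then
\begin{equation}\label{eq:three}
 \frac{b_1-b_0}{u_0-u_1}\le b_0+(1+u_0)\,\frac{b_2-b_1}{u_1-u_2}.
\end{equation}
\end{thm}

\begin{cor}[Sharpness of \eqref{eq:ends}]\label{cor:sharp}
Let $0\le b_-<b_+\le d$ and $b_-+b_+/d<1$. There is a $d$-admissible function
with $b(1+)=b_-$ and $b(\infty)=b_+$ that is not the effective dimension of any
problem with a bounded continuous cost.
\end{cor}

Finally, we return to the quantization hypothesis and determine how far the range
$q\le2$ in \eqref{eq:SY} can be enlarged.

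\begin{thm}[Orders above two]\label{thm:quant}
Let $1\le p<\infty$, $\beta\ge1$ and $q>2$. If $c$ is bounded and satisfies
\eqref{eq:Lip}, and $\mu_2$ satisfies $\mathrm{quant}_p(C,\beta)$ for some $C$,
then
\begin{equation}\label{eq:quant}
 b(q)\le\max\Big\{\beta,\ \frac\beta p+\frac{q-2}{q-1}\Big\}.
\end{equation}
Equality holds for some such problem in which $\mu_1=\mu_2$ and $c$ is the metric
of a bounded Polish space.
\end{thm}

Thus, for bounded Lipschitz costs, \eqref{eq:SY} remains valid up to a factor
$\ep^{-o(1)}$ exactly when $\frac{q-2}{q-1}\le\beta(1-\frac1p)$. For $p=1$, the
restriction $q\le2$ in \cite{SY} cannot be relaxed at all.

Section~\ref{sec:pre} reformulates the effective dimension and recalls the block
approximation. Theorem~\ref{thm:compare} is proved in Section~\ref{sec:compare}
and Theorem~\ref{thm:realize} in Section~\ref{sec:realize}.
Section~\ref{sec:sharp} contains the proofs of Theorem~\ref{thm:three} and
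Corollary~\ref{cor:sharp}, and Section~\ref{sec:quant} that of
Theorem~\ref{thm:quant}.

\section{Preliminaries}\label{sec:pre}

\subsection{The constrained problem}

For a coupling $\pi$, put
\[
 E(\pi)=\int c\,d\pi-\OT,\qquad I_q(\pi)=1+(q-1)D_q(\pi,P),
\]
so that $I_q(\pi)=\int\rho^q\,dP\ge1$ when $\pi=\rho P$. Define the nonincreasing
function
\[
 N_q(\dl)=\inf\{I_q(\pi):\ \pi\in\Pi(\mu_1,\mu_2),\ E(\pi)\le\dl\}.
\]

\begin{lem}\label{lem:N}
For every $q>1$,
\begin{equation}\label{eq:N}
 b(q)=\limsup_{\dl\to0}\frac{\log N_q(\dl)}{(q-1)\log(1/\dl)}.
\end{equation}
If this upper limit is a positive finite limit, then \eqref{eq:limit} holds at
$q$. Moreover, $b$ is nondecreasing.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:N}]
By the definitions, for all $\ep,\dl>0$,
\begin{equation}\label{eq:sandwich}
 \min\Big\{\dl,\ \ep\frac{N_q(\dl)-1}{q-1}\Big\}\le\Delta_q(\ep)
 \le\dl+\ep\frac{N_q(\dl)}{q-1}.
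\end{equation}
Let $\beta\ge0$ and $\alpha=1/((q-1)\beta+1)$. If
$N_q(\dl)=O(\dl^{-(q-1)\beta})$, then the choice $\dl=\ep^\alpha$ gives
$\Delta_q(\ep)=O(\ep^\alpha)$. Conversely, if
$\Delta_q(\ep)<\dl:=K\ep^\alpha$, then some coupling has $E(\pi)\le\dl$ and
\[
 I_q(\pi)\le1+(q-1)\dl/\ep=O(\dl^{-(q-1)\beta}).
\]
This proves \eqref{eq:N}. The second assertion follows from \eqref{eq:sandwich}
with $\beta=b(q)$ and $\dl=\ep^\alpha$.

Finally, $I_q(\pi)^{1/(q-1)}=(\int\rho^{q-1}d\pi)^{1/(q-1)}$ is nondecreasing in
$q$ by Jensen's inequality. This is the familiar monotonicity of R\'enyi
divergences \cite{vEH}. By \eqref{eq:N}, it passes to $b$.
\end{proof}

\subsection{Block approximation}

The next lemma is a form of the block and shadow constructions of
\cite{CDPS,EN}.

\begin{lem}\label{lem:block}
Assume \eqref{eq:Lip}. Let $\{Y_j\}$ be a finite Borel partition of $X_2$ into
sets of positive measure, and let $y_j\in X_2$. There is a coupling $\pi$ such
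that, for all $q>1$,
\[
 E(\pi)\le2\Lambda\sum_j\int_{Y_j}\min\{1,\dist(y,y_j)\}\,d\mu_2(y),\qquad
 I_q(\pi)\le\sum_j\mu_2(Y_j)^{2-q}.
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:block}]
Disintegrate an optimal coupling as $\pi^*=\mu_1(dx)\,\pi^*_x(dy)$. Let $\pi$ be
the coupling with density $\rho(x,y)=\pi^*_x(Y_j)/\mu_2(Y_j)$ for $y\in Y_j$. The
function equal to $c(x,y_j)$ on $X_1\times Y_j$ has the same integral under $\pi$
and $\pi^*$, which gives the first bound. The second follows from
$I_q(\pi)=\int\rho^{q-1}d\pi$ and $\rho\le1/\mu_2(Y_j)$ on $X_1\times Y_j$.
\end{proof}

\section{Comparison of the convergence rates at different orders}
\label{sec:compare}

We remove the part of a coupling where the density is large and then restore the
marginals. Repairs of this kind are used for rounding in \cite{AWR} and for
completing subcouplings in \cite{CGN}. Here the repair must be local, keep the
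density bounded, and move only a mass comparable to the mass removed.

\begin{lem}\label{lem:trunc}
Let $\{Y_j\}$ be a finite Borel partition of $X_2$ with $\mu_2(Y_j)\ge1/L$ for
all $j$. Suppose that $|c(x,y)-c(x,y')|\le\omega$ whenever $y,y'$ lie in the same
cell. If $1<q<r$ and $I_q(\pi)<\infty$, there is a coupling $\pi'$ with
\[
 E(\pi')\le E(\pi)+2\omega L^{1-q}I_q(\pi),\qquad
 I_r(\pi')\le2^rL^{r-q}I_q(\pi).
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:trunc}]
Write $\pi=\rho P$ and set
\[
 \sigma=\rho\mathbf 1_{\{\rho\le L\}},\qquad e=\rho-\sigma,\qquad
 v(y)=\int e(x,y)\,d\mu_1(x)\in[0,1].
\]
A bar denotes the $\mu_2$-average in $y$ over the cell containing $y$. Define
\[
 \rho'=(1-\bar v)\sigma+v\bar\sigma+\bar e\ge0.
\]
Then $\overline{\rho'}=\bar\sigma+\bar e=\bar\rho$, and
\[
 \int\rho'\,d\mu_1=(1-\bar v)(1-v)+v(1-\bar v)+\bar v=1.
\]
Hence $\pi'=\rho'P$ is a coupling. Since $\rho'-\rho$ has average zero on each
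set $\{x\}\times Y_j$, and $(\rho-\rho')_+\le\bar v\sigma+e$, we get
\[
 E(\pi')-E(\pi)\le\omega\int(\bar v\sigma+e)\,dP\le2\omega\int e\,dP
 \le2\omega L^{1-q}I_q(\pi).
\]
Next, $\int\rho(x,y)\,d\mu_2(y)=1$ implies $\bar\rho\le L$. Therefore
$\rho'\le\sigma+\bar\rho\le2L$, and Jensen's inequality gives
$\|\rho'\|_{L^q(P)}\le2\|\rho\|_{L^q(P)}$. Thus
$I_r(\pi')\le(2L)^{r-q}2^qI_q(\pi)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:compare}]
Choose a maximal family $\{y_j\}$ with mutual distances at least $2h$. It is
finite, because the open balls $B(y_j,h)$ are disjoint and have measure at least
$\kappa h^d$. Assigning each point to a nearest $y_j$ gives a partition with
$B(y_j,h)\subset Y_j\subset B(y_j,2h)$. Lemma~\ref{lem:block} yields
$N_q(4\Lambda h)\le(\kappa h^d)^{1-q}$, and hence $b(q)\le d$.

Apply Lemma~\ref{lem:trunc} with $L=(\kappa h^d)^{-1}$ and $\omega=4\Lambda h$.
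Put $\ep=h^{(q-1)d+1}$ and $\ep'=h^{(r-1)d+1}$. For every coupling with
$I_q(\pi)<\infty$,
\[
 \Delta_r(\ep')\le E(\pi')+\frac{\ep'I_r(\pi')}{r-1}
 \le E(\pi)+\Big(8\Lambda\kappa^{q-1}+\frac{2^r\kappa^{q-r}}{r-1}\Big)\ep I_q(\pi).
\]
Substituting $I_q=1+(q-1)D_q$ and minimizing over $\pi$ proves
\eqref{eq:compare}.

If $\Delta_q(\ep)=O(\ep^\alpha)$ with $0<\alpha\le1$, then \eqref{eq:compare}
gives $\Delta_r(\ep')=O((\ep')^{\alpha'})$ with
$\alpha'=\alpha\,\frac{(q-1)d+1}{(r-1)d+1}$. Consequently
\[
 \frac{(r-1)b(r)+1}{(r-1)d+1}\le\frac{(q-1)b(q)+1}{(q-1)d+1},
\]
which is (M2). Property (M1) is part of Lemma~\ref{lem:N}. If $b(q)=d$, then
$b=d$ on $[q,\infty)$ by (M1), and $0\le m_b\le m_b(q)=0$ on $(1,q]$ by (M2).
\end{proof}

\section{Construction of costs with prescribed convergence rates}
\label{sec:realize}

We first build a problem at a single scale that offers a choice between two
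couplings of zero cost. One shifts the mass down a long chain of layers and
returns the bottom layers to the top through a narrow passage. It has a very
large density on a small mass. The other has a moderately large density on all of
its mass. The shift is reminiscent of the triangular example of a duality gap on
the unit square (see \cite{BS}).

In this section $|\cdot|$ is the maximum norm, and $q^*=q/(q-1)$. Constants $K$
depend only on $d$, and constants $K_q$ only on $d$ and $q$. Let
$\mathbf e=(1,0,\dots,0)$, let $D$ be the union of the two cubes
$\{|x-\mathbf e|<1\}$ and $\{|x+\mathbf e|<1\}$, and let $\lambda$ be the uniform
distribution on $D$. Densities of elements of $\Pi(\lambda,\lambda)$ are taken
with respect to $\lambda\otimes\lambda$.

\begin{lem}\label{lem:gadget}
Let $k\in\Nt$, $\dl=2^{-k}$ and $0\le m\le a\le d(1-m)$. Put
\[
 \theta(q)=\min\{a,\ d-m(d+u_q)\}.
\]
There are $K$-Lipschitz functions $f,g\colon\R^d\to\R$ and
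$G\colon\R^{2d}\to[0,\infty)$ such that
$w(x,y)=(f(x)+g(y)-G(x,y))_+$ has the following properties for all $q>1$.
\begin{enumerate}[\rm(i)]
\item The functions $f,g$ vanish outside $D$, $\int(f+g)\,d\lambda\ge\dl/6$, and
$w\le3\dl^{1/(d+1)}$.
\item $\|G\|_{L^{q^*}(\R^{2d})}\le K\dl^{1+\theta(q)/q^*}$.
\item There are $\pi_1,\pi_2\in\Pi(\lambda,\lambda)$, concentrated on $\{w=0\}$,
such that $\pi_2$ has density at most $\dl^{-a}$ and
\[
 \min\{I_q(\pi_1),I_q(\pi_2)\}\le K_q\,\dl^{-(q-1)\max\{m,\theta(q)\}}.
\]
\item For $\dl\le\eta\le1$, some element of $\Pi(\lambda,\lambda)$ is
concentrated on $\{w\le3\eta\}$ and has density at most $2\eta^{-m}$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:gadget}]
Note that $m\le d/(d+1)$. Put $h=\dl^{1-m}$ and $n=\lceil2\dl^{-m}\rceil$. Then
\[
 n\ge2,\qquad \dl/3\le h/n\le\dl/2,\qquad h\le\min\{\dl^{1/(d+1)},\dl^{m/d}\}.
\]
The function
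\[
 \Phi(x)=(1-|x-\mathbf e|^d)_+-(1-|x+\mathbf e|^d)_+
\]
is $d$-Lipschitz and vanishes outside $D$. Under $\lambda$ it is uniformly
distributed on $[-1,1]$. Define $f=h(|\Phi|/n-\Phi)$ and $g=h\Phi$. Then
$\int(f+g)\,d\lambda=h/(2n)\ge\dl/6$, and
\begin{equation}\label{eq:H}
 H(x,y):=f(x)+g(y)\le h\Big(\Phi(y)-\Phi(x)+\frac1n\Big)\le3h.
\end{equation}
This gives (i) for any $G\ge0$.

For (iv), divide $[-1,1]$ into $n'=\lceil\eta^{-m}\rceil$ equal intervals. Couple
the preimage in $D$ of each interval under $\Phi$ with itself, using the constant
density $n'\le2\eta^{-m}$. On these pairs, $w\le2h\eta^m+\dl\le3\eta$.

\emph{The first coupling.} We ignore null sets. For $1\le j\le2n$, let
\[
 A_j=\Big\{x\in D:\ -1+\frac{j-1}n<\Phi(x)<-1+\frac jn\Big\},
 \qquad \lambda(A_j)=\frac1{2n}.
\]
The set $A_1\cup A_2$ is a cube of side $2(2/n)^{1/d}\ge\dl^{m/d}\ge h$, and
$A_{2n-1}\cup A_{2n}$ is its translate by $2\mathbf e$. Divide $A_1\cup A_2$ into
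congruent cubes $R$ with side in $[h,2h]$, and put
\[
 S_1=\bigcup_RR\times(R+2\mathbf e).
\]
Let $\pi_1$ have density $2n$ on $\bigcup_{j\ge3}A_j\times A_{j-2}$, density
$1/\lambda(R)$ on $S_1$, and density zero elsewhere. Then
$\pi_1\in\Pi(\lambda,\lambda)$, and
\begin{equation}\label{eq:pi1}
\begin{split}
 I_q(\pi_1)&\le(2n)^{q-1}+n^{-1}\lambda(R)^{1-q}\\
 &\le K_q\big(\dl^{-(q-1)m}+\dl^{-(q-1)(d-m(d+u_q))}\big).
\end{split}
\end{equation}
By \eqref{eq:H}, $H\le0$ on each $A_j\times A_{j-2}$.

\emph{The second coupling.} Divide $D$ into $2^{kd+1}$ cubes of side $2\dl$, and
list them in nondecreasing order of the value of $\Phi$ at the center. Cut the
list into $N=2^{\lfloor ka\rfloor}$ consecutive groups of equal size, with unions
$B_1,\dots,B_N$. Let $\pi_2$ have density $N\le\dl^{-a}$ on
$S_2=\bigcup_iB_i\times B_i$ and zero elsewhere. Then
$I_q(\pi_2)\le\dl^{-(q-1)a}$. Together with \eqref{eq:pi1}, this gives the
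estimate in (iii).

Let $v\le v'$ be the extreme values of $\Phi$ at the centers of the cubes in
$B_i$. Every $x\in D$ with $v+d\dl<\Phi(x)<v'-d\dl$ belongs to $B_i$. Since
$\Phi$ is uniformly distributed, $v'-v\le2/N+2d\dl$. Using $m\le\min\{a,1\}$, we
see that the oscillation of $\Phi$ on $B_i$ is at most
$2/N+4d\dl\le(4d+4)\dl^m$. By \eqref{eq:H}, $H\le(4d+5)\dl$ on $S_2$.

\emph{The function $G$.} Define
\[
 G=3\big(h-\dist(\cdot,S_1)\big)_++(4d+5)\big(\dl-\dist(\cdot,S_2)\big)_+.
\]
It is $K$-Lipschitz, and $G\ge H$ on $S_1\cup S_2$. Hence both couplings are
concentrated on $\{w=0\}$, which completes (iii).

The sets $S_1$ and $S_2$ are unions of nonoverlapping cubes with sides at least
$h$ and $\dl$, respectively. So the supports of the two terms of $G$ have volumes
at most $3^{2d}\mathrm{vol}(S_1)\le K\dl^mh^d$ and
$3^{2d}\mathrm{vol}(S_2)\le K\dl^a$. Since $q^*=1+u_q$, we obtain
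\[
 \|G\|_{L^{q^*}}\le K\big(h(\dl^mh^d)^{1/q^*}+\dl^{1+a/q^*}\big)
 =K\dl\big(\dl^{(d-m(d+u_q))/q^*}+\dl^{a/q^*}\big),
\]
which proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:realize}]
First, $b(1+)>0$. Otherwise \eqref{eq:ends} would give $b(\infty)=d$, and (M2)
would force $m_b\equiv0$, that is, $b\equiv d$.

Take a dense sequence $(q_i)_{i\ge1}$ in $(1,\infty)$, and set $a_i=b(q_i)$ and
$m_i=m_b(q_i)$. By (M1), (M2) and \eqref{eq:ends},
\begin{equation}\label{eq:param}
 0\le m_i\le1-\frac{b(\infty)}d\le b(1+)\le a_i=d-m_i(d+u_{q_i})\le d(1-m_i).
\end{equation}
Thus Lemma~\ref{lem:gadget} applies to $(m_i,a_i)$. Let $\theta_i$ be the
corresponding function. For $q\ge q_i$, (M1) gives $a_i\le b(q)$. For $q\le q_i$,
(M2) gives $d-m_i(d+u_q)\le b(q)$. Together with \eqref{eq:param} and the
continuity of $b$, this yields
\begin{equation}\label{eq:sup}
 \max\{m_i,\theta_i(q)\}\le b(q),\qquad \sup_i\theta_i(q)=b(q).
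\end{equation}

Let $t_k=k^{-4}/10$. Since $\sum_k4kt_k<1/2$, we can place disjoint copies
$D_{k,i}=z_{k,i}+t_kD$, for $1\le i\le k<\infty$, side by side in
$[0,\frac12]\times[0,1]^{d-1}$. The volume of $D_{k,i}$ is $v_k=2^{d+1}t_k^d$.
Let $w_{k,i}$ be given by Lemma~\ref{lem:gadget} for $(k,m_i,a_i)$, and define
\[
 c(x,y)=\sup_{1\le i\le k<\infty}
 t_k\,w_{k,i}\Big(\frac{x-z_{k,i}}{t_k},\frac{y-z_{k,i}}{t_k}\Big).
\]
This cost is nonnegative, bounded and $K$-Lipschitz. By (i), the term $(k,i)$
vanishes when both $x$ and $y$ lie outside $D_{k,i}$.

A coupling in $\Pi(\lambda,\lambda)$ with density $\rho$ can be transplanted to
$D_{k,i}\times D_{k,i}$ with total mass $v_k$. Its density with respect to $P$
becomes $\rho/v_k$, so its contribution to $I_q$ is multiplied by $v_k^{2-q}$.

\emph{The KL error.} Use $\pi_2$ on every $D_{k,i}$, and the normalized product
coupling on the rest of the cube. The resulting coupling has zero cost, so
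$\OT=0$. Its KL divergence is at most
\[
 \log2+\sum_kkv_k\log(2^{kd}/v_k)<\infty.
\]
Hence $\OT_\ep-\OT=O(\ep)$.

\emph{The upper bound.} Fix $q>1$ and $J\in\Nt$. On $D_{k,i}$ with $k\le J$, use
the better of the two couplings in (iii). For $J<k\le(d+1)J$, use (iv) with
$\eta=2^{-J}$. The remaining set $U$ has volume at least $1/2$, and we use the
normalized product coupling there. Only terms with $k>(d+1)J$ contribute to $c$
on $U\times U$, so $c\le3\cdot2^{-J}$ on that set by (i). The whole coupling
therefore has cost at most $3\cdot2^{-J}$. By \eqref{eq:sup},
\begin{equation}\label{eq:upper}
 N_q(3\cdot2^{-J})\le K_q\Big(1+\sum_{k\le(d+1)J}kv_k^{2-q}\Big)2^{J(q-1)b(q)}
 =2^{J(q-1)b(q)+o(J)}.
\end{equation}

\emph{The lower bound.} Fix $i$, let $k\ge i$, and put
$\eta_k=t_kv_k2^{-k}/12$. The cost dominates the rescaled function
$f(x)+g(y)-G(x,y)$ belonging to $(k,i)$. By (i), the integral of the rescaled
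$f(x)+g(y)$ under any coupling is at least $2\eta_k$. Rescaling does not increase
the $L^{q^*}$ norm of $G$. Hence H\"older's inequality and (ii) give
\[
 E(\pi)=\int c\,d\pi\ge2\eta_k-K2^{-k(1+\theta_i(q)/q^*)}I_q(\pi)^{1/q}
\]
for every coupling $\pi$. It follows that
\begin{equation}\label{eq:lower}
 N_q(\eta_k)\ge\Big(\frac{t_kv_k}{12K}\Big)^q2^{k(q-1)\theta_i(q)}
 =2^{k(q-1)\theta_i(q)+o(k)}.
\end{equation}

Now $\eta_k=2^{-k+o(k)}$, $N_q$ is nonincreasing, and $i$ is arbitrary. So
\eqref{eq:sup}, \eqref{eq:upper} and \eqref{eq:lower} show that the quotient in
\eqref{eq:N} converges to the prescribed value $b(q)>0$. Lemma~\ref{lem:N}
gives \eqref{eq:limit}.
\end{proof}

\section{Sharpness of the condition on the end values}\label{sec:sharp}

In Lemma~\ref{lem:gadget}, avoiding a passage of mass $1/n$ requires a change in
the whole coupling. This is achieved by a chain of $2n$ layers, which itself
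carries the density $2n$. The next lemma shows that such a density is
unavoidable. If a coupling has density at most $L$ on most of its mass, then a
part of mass $M$ can be bypassed using a mass of order $LM$ from any second
coupling, up to the mass on which the density exceeds $L$.

The proof counts level sets of dual potentials. It is in the spirit of the
layer-counting bounds for augmenting paths in network flows \cite{ET}.

\begin{lem}\label{lem:reroute}
Let $\pi_0=\rho_0P$ and $\pi_2=\rho_2P$ be couplings, let $0\le\sigma\le\rho_0$,
and let $L\ge1$. Put $M=\int(\rho_0-\sigma)\,dP$ and $M'=\pi_0(\rho_0>L)$. There
is a coupling $\pi=(\sigma'+\tau)P$ with
\[
 0\le\sigma'\le5\sigma,\qquad0\le\tau\le2\rho_2,\qquad
 \int\tau\,dP\le W:=44LM+4M'.
\]
Moreover, $E(\pi)\le5E(\pi_0)+2E(\pi_2)$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:reroute}]
The last assertion follows from the others, because $(5\pi_0+2\pi_2-\pi)/6$ is
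then a coupling and so has cost at least $\OT$.

\emph{Step 1: duality.} We claim that it suffices to prove
\begin{equation}\label{eq:dual}
 \int f\,d\mu_1-\int g\,d\mu_2\le5\int H_+\sigma\,dP+2\int(H-1)_+\,d\pi_2+W
\end{equation}
for all bounded Borel $f,g$, where now $H(x,y)=f(x)-g(y)$.

The pairs $(\sigma',\tau)$ with $0\le\sigma'\le5\sigma$ and $0\le\tau\le2\rho_2$
form a weakly compact convex subset of $L^1(P)^2$. Hence the triples consisting
of the two marginal densities of $\sigma'+\tau$ and a number $s\ge\int\tau\,dP$
form a closed convex subset of $L^1(\mu_1)\times L^1(\mu_2)\times\R$. If this set
does not contain $(1,1,W)$, the Hahn--Banach theorem gives bounded $f,g$ and
$\ell\ge0$ with
\[
 \int f\,d\mu_1-\int g\,d\mu_2-\ell W>5\int H_+\sigma\,dP+2\int(H-\ell)_+\,d\pi_2.
\]
Since the inequality is strict, we may take $\ell>0$. Division by $\ell$ then
contradicts \eqref{eq:dual}.

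\emph{Step 2: a normalization.} Let $F(t)=\mu_1(f>t)-\mu_2(g>t)$. For Lipschitz
$\Theta\colon\R\to\R$,
\begin{equation}\label{eq:layer}
 \int\Theta(f)\,d\mu_1-\int\Theta(g)\,d\mu_2=\int_\R\Theta'F\,dt.
\end{equation}
Replace $(f,g)$ by $(\Psi\circ f,\Psi\circ g)$, where
$\Psi(t)=\int_0^t\mathbf 1_{\{F>0\}}$. The left side of \eqref{eq:dual} changes
from $\int F$ to $\int F_+$. The right side does not increase, since $\Psi$ is
nondecreasing and $1$-Lipschitz. By \eqref{eq:layer}, the function $\tilde F$
associated with the new pair satisfies
\[
 \int\varphi\tilde F\,dt=\int(\varphi\circ\Psi)F_+\,dt\ge0
\]
for every bounded continuous $\varphi\ge0$. As $\tilde F$ is right-continuous, it
is nonnegative. We may therefore assume that $F\ge0$.

Define
\[
 S(t)=\int_{\{g(y)\le t<f(x)\}}\sigma\,dP,\qquad
 S^-(t)=\int_{\{f(x)\le t<g(y)\}}\sigma\,dP,
\]
so that $\int_\R S\,dt=\int H_+\sigma\,dP$. Every coupling $\gamma$ satisfies
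\begin{equation}\label{eq:cut}
 F(t)=\gamma\big(g(y)\le t<f(x)\big)-\gamma\big(f(x)\le t<g(y)\big).
\end{equation}
Taking $\gamma=\pi_0$ gives $F+S^-\le S+M$. Hence
\begin{equation}\label{eq:FS}
 F\le S+M,\qquad S^-\le S+M.
\end{equation}

\emph{Step 3: counting levels.} Let $T$ consist of the quantiles of $g$ at the
levels $i/(2L)$, for integers $1\le i<2L$, together with two points strictly
enclosing the ranges of $f$ and $g$. Then $T$ has at most $4L$ points, and
$\mu_2(g\in Q)\le1/(2L)$ for each component $Q$ of $\R\setminus T$. Put
\[
 V=\{t:\dist(t,T)\le3\},\qquad A=\{x:\dist(f(x),T)>1\}.
\]
The set $V$ has length at most $24L$, so \eqref{eq:FS} gives
\begin{equation}\label{eq:V}
 \int_VF\,dt\le\int_\R S\,dt+24LM.
\end{equation}
If $H(x,y)>2$, the length of $[g(y),f(x))\setminus V$ is at most $2(H-1)_+$. If
$H(x,y)\le2$, this length is at most $2$, and it is zero unless $x\in A$. Thus
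\eqref{eq:cut} with $\gamma=\pi_2$ gives
\begin{equation}\label{eq:Vc}
 \int_{\R\setminus V}F\,dt\le2\int(H-1)_+\,d\pi_2+2\mu_1(A).
\end{equation}

It remains to bound $\mu_1(A)$. The set $A$ is the disjoint union of the sets
$A_Q=A\cap\{f\in Q\}$, where $Q=(t_-,t_+)$ runs over the bounded components of
length greater than $2$. There are at most $4L$ of these. Splitting according to
whether $\rho_0\le L$, we get
\[
 \sum_Q\pi_0(A_Q\times\{g\in Q\})\le\tfrac12\mu_1(A)+M'.
\]
The $\sigma P$-measure of $A_Q\times\{g\le t_-\}$ is at most $S(t)$ for every
$t\in(t_-,t_-+1)$. That of $A_Q\times\{g\ge t_+\}$ is at most $S^-(t)\le S(t)+M$
for every $t\in(t_+-1,t_+)$. Averaging over these two disjoint unit intervals
gives
\[
 \sum_Q\pi_0(A_Q\times\{g\notin Q\})\le M+\sum_Q\Big(\int_QS\,dt+M\Big)
 \le\int_\R S\,dt+5LM.
\]
The left sides of the last two displays add up to $\mu_1(A)$. Hence
\[
 \mu_1(A)\le2\int_\R S\,dt+10LM+2M'.
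\]
Together with \eqref{eq:V} and \eqref{eq:Vc}, this proves \eqref{eq:dual}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:three}]
Since $b_0\le b_1\le b_2$, we may assume that the left side of \eqref{eq:three}
exceeds $b_0$. Choose $m$ and $\nu$ with
\[
 b_0<m<\frac{b_1-b_0}{u_0-u_1},\qquad \nu=\frac{m-b_0}{1+u_0}.
\]
By Lemma~\ref{lem:N}, for all small $\dl$ there are couplings $\pi_i=\rho_iP$,
$i=0,2$, with $E(\pi_i)\le\dl$ and
$I_{q_i}(\pi_i)\le\dl^{-(q_i-1)b_i+o(1)}$. Apply Lemma~\ref{lem:reroute} with
\[
 L=\dl^{-b_0-\nu u_0},\qquad \sigma=\rho_0\mathbf 1_{\{\rho_0\le L_1\}},\qquad
 L_1=\dl^{-b_0-mu_0}.
\]
Markov's inequality gives $M\le L_1^{1-q_0}I_{q_0}(\pi_0)\le\dl^{m+o(1)}$, and
likewise $M'\le\dl^{\nu+o(1)}$. Since $m-b_0-\nu u_0=\nu$, we get
$\int\tau\,dP\le\dl^{\nu+o(1)}$. Now
\[
 \int\sigma^{q_1}dP\le L_1^{q_1-q_0}I_{q_0}(\pi_0)
 \le\dl^{-(q_1-1)(b_0+m(u_0-u_1))+o(1)},
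\]
and H\"older's inequality yields
\begin{align*}
 \int\tau^{q_1}dP&\le\Big(\int\tau\,dP\Big)^{\frac{q_2-q_1}{q_2-1}}
 \Big(\int(2\rho_2)^{q_2}dP\Big)^{\frac{q_1-1}{q_2-1}}\\
 &\le\dl^{-(q_1-1)(b_2-\nu(u_1-u_2))+o(1)}.
\end{align*}
The new coupling has density at most $5\sigma+\tau$ and satisfies
$E(\pi)\le7\dl$. By \eqref{eq:N},
\[
 b_1\le\max\{b_0+m(u_0-u_1),\ b_2-\nu(u_1-u_2)\}.
\]
The first entry is smaller than $b_1$, so $\nu\le(b_2-b_1)/(u_1-u_2)$. Letting
$m$ increase to $(b_1-b_0)/(u_0-u_1)$ proves \eqref{eq:three}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sharp}]
Let $m_+=1-b_+/d$, so that $m_+>b_-$. Choose $m\in(b_-,m_+)$ and
$a\in(b_-,b_+)$, and set
\[
 b(q)=\max\big\{b_-,\ \min\{a,\ d-m(d+u_q)\},\ d-m_+(d+u_q)\big\}.
\]
Each of the four constituents satisfies (M1) and (M2), and both properties are
preserved by maxima and minima. Hence $b$ is $d$-admissible, with end values
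$b_-$ and $b_+$. Define $q_0<q_1<q_2$ by
\[
 u_0=\frac{d-b_-}m-d,\qquad u_1=\frac{d-a}m-d,\qquad u_2=\frac{d-a}{m_+}-d>0.
\]
Then $b(q_0)=b_-$ and $b(q_1)=b(q_2)=a$. Inequality \eqref{eq:three} would read
$m\le b_-$, which is false.
\end{proof}

\section{Convergence rate for orders above two}\label{sec:quant}

For $q>2$, cells of small mass dominate the sum in Lemma~\ref{lem:block}. We pass
such cells on to coarser and coarser quantizers. A related removal of mass in
stages underlies Chevallier's equal-weight quantization \cite{Ch}.

\begin{proof}[Proof of Theorem \ref{thm:quant}]
Denote the right side of \eqref{eq:quant} by $\beta_q$, and fix $J\in\Nt$. For
$0\le j<J$, let $n_j=\lceil2^{\beta(J-j(1-1/p))}\rceil$. Choose a set $Z_j$ of at
most $n_j$ points with
\[
 \|\dist(\cdot,Z_j)\|_{L^p(\mu_2)}\le Cn_j^{-1/\beta}\le C2^{-J+j(1-1/p)}.
\]
Start with $U_0=X_2$. Given $U_j$ with $\mu_2(U_j)\le2^{-j}$, split it according
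to a nearest point of $Z_j$. Retain the pieces of mass at least $2^{-j-1}/n_j$ as
cells, each with its point of $Z_j$. The union $U_{j+1}$ of the other pieces has
mass at most $2^{-j-1}$. At the end, add $U_J$ to one of the cells retained at
step $0$. Since $q>2$, this does not increase $\sum\mu_2(Y)^{2-q}$, where $Y$
runs over the cells.

By H\"older's inequality, $\int_{U_j}\dist(\cdot,Z_j)\,d\mu_2\le C2^{-J}$. Hence
Lemma~\ref{lem:block} gives a coupling with $E(\pi)\le2\Lambda(CJ+1)2^{-J}$ and
\[
 I_q(\pi)\le\sum_{j<J}n_j^{q-1}2^{(j+1)(q-2)}
 \le4^q\sum_{j<J}2^{(q-1)\beta(J-j(1-1/p))+j(q-2)}.
\]
The exponent is affine in $j$. Comparing its values at $j=0$ and $j=J$ gives
$I_q(\pi)\le4^qJ2^{J(q-1)\beta_q}$. Now \eqref{eq:quant} follows from
\eqref{eq:N}.

For equality, we give one example for each entry of the maximum. In both,
$\mu_1=\mu_2$ and $c=\dist$, so $\OT=0$. We use H\"older's inequality in the form
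\begin{equation}\label{eq:holder}
 I_q(\pi)\ge\pi(Z)^qP(Z)^{1-q}\qquad\text{if }P(Z)>0.
\end{equation}

First take Lebesgue measure on $[0,1]$ with the metric $|x-y|^{1/\beta}$. It
satisfies $\mathrm{quant}_p(1,\beta)$. If $E(\pi)\le\dl$, then
$Z=\{c\le2\dl\}$ has $\pi(Z)\ge1/2$ and $P(Z)\le2(2\dl)^\beta$. Thus
$b(q)\ge\beta$.

Next take a countable set in which distinct points are at distance $1$. Divide it
into groups indexed by $k\ge1$, where the $k$-th group consists of
$\lceil2^{k\beta/p}\rceil$ points sharing the mass $2^{-k}$ equally. The first
$k$ groups contain $O(2^{k\beta/p})$ points and carry a measure within
$p$-Wasserstein distance $2^{-k/p}$ of $\mu_2$. So $\mathrm{quant}_p(C,\beta)$
holds for some $C$. If $E(\pi)\le2^{-k-1}$, then the diagonal $Z$ of the $k$-th
group has $\pi(Z)\ge2^{-k-1}$ and $P(Z)\le2^{-2k-k\beta/p}$. By
\eqref{eq:holder},
\[
 N_q(2^{-k-1})\ge2^{-q}\,2^{k((q-1)\beta/p+q-2)}.
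\]
Hence $b(q)\ge\beta/p+(q-2)/(q-1)$.
\end{proof}

\section{Conclusions}

For a fixed transport problem, the Tsallis convergence rates are described by a
function $b(q)$, which need not be constant. For Lipschitz costs and uniform
marginals on the cube, the functions that occur in the range
$b(1+)+b(\infty)/d\ge1$ are exactly the $d$-admissible ones
(Theorems~\ref{thm:compare} and~\ref{thm:realize}). For every pair of distinct
end values outside this range, admissibility is no longer sufficient
(Corollary~\ref{cor:sharp}). For bounded Lipschitz costs under the quantization
hypothesis of \cite{SY}, Theorem~\ref{thm:quant} gives the worst-case exponent at
each $q>2$.

We have not characterized the functions that occur when $b(1+)+b(\infty)/d<1$. In
particular, we do not know whether the factor $1+u_0$ in \eqref{eq:three} is
optimal. The costs in Theorem~\ref{thm:realize} are only claimed to be Lipschitz,
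and it would be interesting to know which functions $b$ arise from infinitely
differentiable costs.

\end{document}
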